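# Tight Bounds for Assembling Multileaf Collimator Shape Matrices, With and Without Rounding

Claude

*Autonomous unpublished manuscript*

Ahuja and Hamacher showed that the minimum beam-on time of an $m\times n$ intensity matrix, and an optimal schedule for each of its rows, can be found in $O(mn)$ time. We determine the cost of obtaining a decomposition of the whole matrix. Let $1\le\alpha\le m$. On a unit-cost random access machine with the four arithmetic operations but no rounding, a decomposition within a factor $\alpha$ of the minimum beam-on time, written as a list of leaf moves and exposures, takes $\Theta(mn\log(2m/\alpha))$ time. The lower bound holds for randomized algorithms, for integer entries with polynomially many bits, and even if only the coefficients have to be reported. We also count comparisons. If at most $K$ shape matrices may be used, where $K\ge16mn$, then the number needed is
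$$\frac{mn}{2}\,\max\Big\{0,\ \log_2\frac{m}{\alpha\log_2(2K/mn)}\Big\}\ \pm\ O(mn).$$
For $\alpha=1$ and $K=O(mn)$, the leading term is half that of merging the row schedules. Finally, we show that when integer division is available, an optimal decomposition in the same format can be found deterministically in $O(mn)$ time.

**Keywords:** multileaf collimators; beam-on time; lower bounds; decision trees; consecutive ones matrices; radiation therapy

## 1. INTRODUCTION

A multileaf collimator shapes a radiation beam with $m$ pairs of leaves. Each pair exposes an interval, possibly empty, of a row of $n$ cells. A setting of the device is thus a *shape matrix*: an $m\times n$ matrix of 0's and 1's whose 1's are consecutive in every row. A nonnegative *intensity matrix* $M$ is delivered by a *decomposition*

$$M=\sum_k x_kS_k,\qquad x_k\ge0,\quad S_k\text{ a shape matrix}. \tag{1}$$

The *beam-on time* of (1) is $\sum_kx_k$, and we denote its minimum by $z(M)$. We call (1) an *$\alpha$-decomposition* if its beam-on time is at most $\alpha z(M)$. Throughout, $d=mn$, logarithms are to base 2, and $\log^+x=\max\{0,\log x\}$.

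Ahuja and Hamacher [1] solve one minimum cost flow problem for each row. Their results give

$$z(M)=\max_i z_i,\qquad z_i=\sum_{j=1}^n\max\{0,M_{ij}-M_{i,j-1}\},\qquad M_{i0}=0, \tag{2}$$

together with a schedule of length $z_i$ for row $i$, in $O(n)$ time per row. They conclude that $M$ can be decomposed in $O(mn)$ time. This count leaves out the construction in their Lemma 1, which assembles the row schedules into shape matrices. Done by merging, that step uses about $mn\log m$ comparisons. We ask whether any algorithm can avoid the extra factor.

For the question to make sense, the output must be short. We therefore write a decomposition in *incremental form*, as a list of instructions of two kinds: "move the leaves of row $i$ to these positions" and "irradiate for time $x$." The decomposition of [1] has $O(mn)$ instructions.

When $n=1$, the construction of [1] sorts the entries of $M$. This does not prove a lower bound, because there are other optimal decompositions. For example,

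$$\begin{bmatrix}5\\2\\4\end{bmatrix}
=2\begin{bmatrix}1\\1\\1\end{bmatrix}+2\begin{bmatrix}1\\0\\1\end{bmatrix}+\begin{bmatrix}1\\0\\0\end{bmatrix}
=\begin{bmatrix}1\\1\\1\end{bmatrix}+3\begin{bmatrix}1\\0\\1\end{bmatrix}+\begin{bmatrix}1\\1\\0\end{bmatrix}. \tag{3}$$

The first three shapes reveal the order of the entries. The last three do not, since they also give an optimal decomposition of $(5,4,2)^T$. We will see that, with $O(mn)$ shape matrices, this freedom saves asymptotically half of the comparisons and no more.

The sweep technique underlying [1] is due to Bortfeld et al. [4], and Engel [6] gave another optimal algorithm for the unconstrained problem. Baatar et al. [2] and Engelbeen and Fiorini [7] treated constraints that couple the rows. The hardness results in [2] concern the number of shape matrices. For minimizing beam-on time, we know of no earlier lower bound beyond the sizes of the input and the output.

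The closest earlier work is geometric. Volume estimates show that at least $m^{m/2}2^{-O(m)}$ simplices spanned by vertices are needed to cover the $m$-cube; see Smith [13] and Bliss and Su [3], and Glazyrin [8] for dissections. This implies our comparison lower bound in the special case of real entries with $n=1$, $\alpha=1$ and $K=m$. For the general case we use Maurey's sampling argument [10], in a form familiar from entropy estimates for convex hulls [5]. Our passage from trees to random access machines follows the approach of Paul and Simon [9] to sorting. The matching decision tree uses a variant of the alias method of Walker [15] and Vose [14]. That rounding can defeat a comparison lower bound is classical, the maximum gap problem being a standard example [11].

Section 2 proves the lower bounds. They show that, without rounding, a linear-time algorithm has approximation ratio $\Omega(m)$. Up to a constant, this is no better than irradiating one row at a time. Section 3 matches the comparison bound to within $O(mn)$ for $K\ge16mn$. Section 4 attains time $O(mn)$ with integer division.

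## 2. THE LOWER BOUNDS

Let $X_h$ be the set of $m\times n$ matrices with entries in $\{0,1,\ldots,h\}$, where $h\ge1$. By (2), $z(M)\le nh$ for all $M\in X_h$.

A *library* is a set of shape matrices. For a fixed $\alpha\ge1$, we say that a library *serves* $M\in X_h$ if $M$ has a decomposition that uses only this library and has beam-on time at most $\alpha nh$. In particular, the shape matrices of any $\alpha$-decomposition of $M$ serve $M$. For an integer $K\ge d$, put

$$t=\log\frac{2K}{d}\ \ge 1,\qquad q=\min\Big\{h,\ \sqrt{\frac{m}{\alpha t}}\Big\}. \tag{4}$$

**Lemma 1.** *A library of at most $K$ shape matrices serves at most a fraction $(2^{11}/q)^d$ of $X_h$.*

**Proof.** If $t>d$, then $q<1$ and there is nothing to prove. So let $t\le d$. We may assume that the library does not contain the zero matrix.

For a matrix $A$, let $A'_{ij}=A_{ij}-A_{i,j-1}$ for $1\le j\le n$, where $A_{i0}=0$. The map $A\mapsto A'$ is linear and injective, and it sends integer matrices to points of $\mathbb Z^d$. Let $\nu_k>0$ be the Euclidean norm of $S_k'$, and let $|S_k|$ be the number of 1's in $S_k$. Each nonzero row of $S_k$ contributes at most 2 to $\nu_k^2$, so $\nu_k^2\le2|S_k|$.

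Suppose that the library serves $M$ with coefficients $x_k$. Then $\sum_kx_k|S_k|=\sum_{i,j}M_{ij}\le dh$, and the Cauchy–Schwarz inequality gives

$$\sum_kx_k\nu_k\le\Big(\sum_kx_k\Big)^{1/2}\Big(\sum_kx_k\nu_k^2\Big)^{1/2}\le nh\sqrt{2\alpha m}=:R. \tag{5}$$

Let $Y$ be a random vector that equals $RS_k'/\nu_k$ with probability $x_k\nu_k/R$, and equals 0 with the remaining probability. Its mean is $M'$, and its norm is at most $R$. Put $s=\lceil d/t\rceil$, so that $d/t\le s\le2d/t$. The average of $s$ independent copies of $Y$ has expected squared distance at most $R^2/s$ from $M'$. Hence some value of this average lies within distance $\rho=R\sqrt{t/d}$ of $M'$.

The vectors $0$ and $RS_k'/\nu_k$ do not depend on $M$. The number of averages of $s$ of them, with repetition allowed, is at most

$$\binom{K+s}{s}\le\big(e(1+K/s)\big)^s\le\big(e(1+t2^{t-1})\big)^s\le16^{ts}\le2^{8d}.$$

Thus $2^{8d}$ balls of radius $\rho$ contain $M'$ for every matrix $M$ that is served.

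Consider the integer points in one of these balls. The unit cubes centered at them have disjoint interiors and lie in a ball of radius $\rho+\sqrt d/2$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, and $\rho/\sqrt d=h\sqrt{2\alpha t/m}$. The number of integer points is therefore at most

$$\Big[\sqrt{2\pi e}\,\Big(h\sqrt{\tfrac{2\alpha t}{m}}+\tfrac12\Big)\Big]^d\le\Big[\sqrt{2\pi e}\,\big(\sqrt2+\tfrac12\big)\frac hq\Big]^d\le\Big(\frac{8h}{q}\Big)^d.$$

Multiplying by $2^{8d}$ and dividing by $|X_h|=(h+1)^d$ proves the lemma. ∎

A *decision tree* applies yes/no tests to $M$, and each of its terminal nodes carries a library. The tree is *correct* on $M$ if the library that it reaches supports an $\alpha$-decomposition of $M$. For the lower bound, the tests may be arbitrary and the coefficients need not be computed. A randomized tree is a probability distribution over trees.

A tree of depth $D$ has at most $2^D$ terminal nodes. Applying Lemma 1 to each of them, and averaging over the random choices, gives the following result.

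**Theorem 1.** *Let $\alpha\ge1$ and $K\ge d$, and let $M$ be uniformly distributed in $X_h$. A randomized decision tree of depth at most $D$, with libraries of size at most $K$, is correct with probability at most $2^D(2^{11}/q)^d$. In particular, success probability $1/2$ requires $D\ge d\log q-11d-1$.*

Theorem 1 does not yet bound running time. An algorithm can obtain information without tests by using computed numbers as addresses, and it can encode its shape matrices numerically. We deal with both possibilities.

An *arithmetic RAM* has memory cells that hold real numbers. Initially, $d$ fixed cells hold the input and all others hold 0. In one step, which accesses at most three cells, the machine can do one of the following:

1. add, subtract, multiply, or divide exactly, using cell contents or constants;
2. branch on a comparison;
3. load or store, using the integer content of a cell as the address; or
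4. output a number.

There is no rounding instruction. The program may depend on $m$, $n$ and $\alpha$, and a randomized algorithm is a distribution over programs. We say that a program *succeeds* on $M$ if its output is the list of coefficients of some $\alpha$-decomposition of $M$. It need not report any shape matrix.

**Lemma 2.** *Let $1\le\alpha\le m$. There is an integer $h$ with $O(d^2\log 2m)$ bits for which the following holds. If a randomized arithmetic RAM algorithm succeeds within $T$ steps with probability at least $1/2$ on a uniform $M\in X_h$, then $T=\Omega(d\log(2m/\alpha))$.*

**Proof.** Put $\mu=m/\alpha$ and $K=\lceil d\log2\mu\rceil$. We may assume that $T\le K$. Our choice of $h$ will not depend on the program, so by averaging we may also assume that the algorithm is deterministic.

Run the program symbolically for at most $T$ steps, treating the entries of $M$ as indeterminates. Follow both outcomes of every comparison, and abandon a branch that divides by the zero function. Regard two addresses as equal exactly when they are equal as rational functions. This gives at most $2^T$ paths.

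On each path, represent every value as a quotient $a/b$ of polynomials, formed by the usual rules for fractions without cancellation. One step at most doubles the largest degree, so all degrees are at most $2^T$.

Consider a path that halts with output $f_1,\ldots,f_k$, where $k\le T$. Call it *regular* if there are shape matrices $S_1,\ldots,S_k$ such that

$$\sum_{j=1}^kf_j(M)S_j=M \tag{6}$$

is an identity of rational functions. For each regular path, fix one such tuple.

We now list some nonzero polynomials.

- For every path, and every two distinct address functions $a/b$ and $\bar a/\bar b$ on it, list $a\bar b-\bar ab$. A path involves at most $3T+d$ addresses, including those of the input cells.
- For every halting path that is not regular, and every tuple $S_1,\ldots,S_k$, some entry of (6) is not an identity. Clear its denominators and list the resulting polynomial, which has degree at most $T2^T+1$. There are at most $2^{dT}$ tuples for each path.

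Since $T\le K$ and $d\le K$, the product of all listed polynomials has degree $2^{O(dK)}$. By the Schwartz–Zippel lemma [12], a nonzero polynomial of degree $g$ vanishes on at most a fraction $g/(h+1)$ of $X_h$. We can therefore choose $h\ge m$, with $O(dK)$ bits, so that the product vanishes on at most a quarter of $X_h$. Call the other matrices *generic*. The program succeeds on a set of generic matrices that makes up at least a quarter of $X_h$.

Let $M$ belong to this set. By induction on the steps, the actual run on $M$ follows a symbolic path, the denominators on that path do not vanish at $M$, and the actual values are the symbolic values evaluated at $M$. Memory accesses preserve this correspondence, because distinct address functions take distinct values at a generic matrix.

Since the program succeeds, (6) holds at $M$ for some tuple. Since $M$ is generic, the path must be regular. The tuple fixed for this path then also satisfies (6) at $M$. The numbers $f_j(M)$ are nonnegative and sum to at most $\alpha nh$, so the fixed tuple serves $M$.

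Two bounds follow. First, a regular path exists. Its identity (6) holds on a dense set of real matrices, so its shape matrices span $\mathbb R^{m\times n}$. Hence $T\ge k\ge d$. Second, Lemma 1 gives $2^T(2^{11}/q)^d\ge1/4$, where $q=\sqrt{\mu/t}$ and $t\le\log(2\log2\mu+2)$. Together,

$$T\ge\max\Big\{d,\ \frac d2\log\frac\mu t-11d-2\Big\}.$$

The second term is $\Omega(d\log2\mu)$ once $\mu$ exceeds an absolute constant, and the first term suffices for smaller $\mu$. ∎

For the upper bounds we use the following property of the algorithm in [1].

**Property 1.** *With $O(n)$ additions, subtractions and comparisons, row $i$ of $M$ can be written as a nonnegative combination of at most $n$ shape rows, with coefficients summing to $z_i$. Once the outcomes of the comparisons are fixed, all compared quantities and all coefficients are integer linear forms in $M$.*

The bound of $n$ shape rows holds because each augmentation in [1] exhausts the supply or demand of at least one of $n+1$ nodes, and the last exhausts two.

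To match Lemma 2, split the rows into $\lfloor\alpha\rfloor$ groups, each of size at most $\lceil m/\lfloor\alpha\rfloor\rceil\le3m/\alpha$. Deliver the groups one after another, keeping all other rows closed. Within a group, start all row schedules together, and close each row when its schedule ends. Every group then takes beam-on time at most $z(M)$. Each row supplies a sorted list of at most $n+1$ switching times, and merging the lists of a group with a heap produces the incremental form. We have proved the following theorem.

**Theorem 2.** *For $1\le\alpha\le m$, computing an $\alpha$-decomposition in incremental form takes $\Theta(mn\log(2m/\alpha))$ time on an arithmetic RAM. The lower bound holds for randomized algorithms with success probability $1/2$, for integer entries of $O(m^2n^2\log2m)$ bits, and even if only the coefficients are required.*

## 3. A MATCHING DECISION TREE

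We now show that the leading term in Theorem 1 is exact. Our tree uses only linear tests, and at each terminal node the coefficients are fixed rational functions of $M$. No further comparisons are therefore needed to evaluate them. In this section we count only the tests applied to the input.

Write $z=z(M)$. Extend the schedule of row $i$ by a closed position of duration $z-z_i$, and pad it with pieces of duration zero. Every row then has exactly $n+1$ *pieces*, of total duration $z$. The first step is to divide time into $n$ equal slots so that no row uses more than two positions in a slot.

**Lemma 3.** *Suppose that $n+1$ nonnegative numbers have sum $n\theta$, where $\theta>0$. With $O(n)$ linear tests, they can be cut into parts and packed into $n$ slots of length $\theta$, with at most two parts in each slot. Once the outcomes of the tests are fixed, the parts are linear forms in the given numbers.*

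**Proof.** Call a number *light* if it is at most $\theta$, and *heavy* otherwise. Suppose that $k+1$ numbers with sum $k\theta$ remain, where $k\ge1$. One of them, say $a$, is light. Let $b$ be a heavy number if there is one, and any other remaining number if there is none. In both cases $a+b\ge\theta$; in the second case this holds because the other $k-1$ numbers are light.

Fill a slot with $a$ and a part $\theta-a$ of $b$. Delete $a$, and classify the remainder of $b$ with one test. After $n$ rounds, only one number remains, and it is zero. ∎

Within a slot, each row spends some fraction $p_i\le1/2$ of the time in one position and the rest in another. It remains to coordinate the rows. Our method learns each $p_i$ to a precision that costs about $\frac12\log m$ tests, and it absorbs the errors with shapes taken from a Hadamard matrix. An integer parameter $r$ trades shapes against tests.

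**Lemma 4.** *For all integers $m,r\ge1$, there is a tree of affine tests on $p\in[0,1/2]^m$ with depth at most $\frac m2\log^+(m/r)+25m$ and the following property. Each terminal node has a fixed family of at most $2^{r+3}m$ sets $I\subseteq\{1,\ldots,m\}$, and polynomials $y_I$, such that every $p$ reaching the node satisfies*

$$y_I(p)\ge0,\qquad\sum_Iy_I(p)=1,\qquad\sum_{I\ni i}y_I(p)=p_i\quad\text{for all }i. \tag{7}$$

**Proof.** If $m\le r$, use all subsets, with $y_I=\prod_{i\in I}p_i\prod_{i\notin I}(1-p_i)$, and make no tests. Otherwise, define $L\ge1$ by $4^{L-1}<m/r\le4^L$. For $0\le\ell\le L$, put

$$\tau_\ell=\frac{16^{-\ell}}{32},\qquad s_\ell=4^{L-\ell},\qquad\text{so that}\quad\sum_\ell s_\ell<\frac{16m}{3r}. \tag{8}$$

Coordinate $i$ has *level* $\ell<L$ if $\tau_\ell<p_i\le16\tau_\ell$, and it has level $L$ if $p_i\le16\tau_L$. Let $m_\ell$ be the number of coordinates of level $\ell$. Divide them into $\lceil m_\ell/s_\ell\rceil$ *blocks* of size at most $s_\ell$. Group these blocks into $\lceil m_\ell/(rs_\ell)\rceil\le4^\ell$ *batches*, each containing at most $r$ blocks.

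*The tests.* First find the level of each coordinate by comparing it with $\tau_0,\tau_1,\ldots$ in turn. This takes at most $\ell+1$ tests at level $\ell$. If $\ell<L$, bisect $[0,16\tau_\ell]$ a further $4+L-\ell$ times to obtain a constant $a_i$ with

$$0\le p_i-a_i\le\tau_\ell/\sqrt{s_\ell}.$$

So far we have used at most $L+5<\frac12\log(m/r)+6$ tests per coordinate.

Next consider a block $B$ of level $\ell<L$, and write $s=s_\ell$ and $\tau=\tau_\ell$. Since $s$ is a power of two, there is an $s\times s$ matrix $H$ with entries $\pm1$ and orthogonal rows. Assign distinct rows of $H$ to the members of $B$, and let $H_{ik}$ denote entry $k$ of the row assigned to $i$. Define

$$v_{B,k}(p)=\sum_{i\in B}H_{ik}(p_i-a_i),\qquad 1\le k\le s.$$

By orthogonality, $\sum_kv_{B,k}^2=s\sum_{i\in B}(p_i-a_i)^2\le s\tau^2$. It follows that $\sum_k|v_{B,k}|\le s\tau$.

Locate each $v_{B,k}$ in an interval of length $\tau$ by testing its sign and then moving away from zero in steps of $\tau$. This takes at most $2+|v_{B,k}|/\tau$ tests, and hence at most $3s$ for the block. By (8), all blocks together need at most $3\sum_\ell(m_\ell+s_\ell)\le19m$ tests. This proves the depth bound.

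*The sets and their weights.* For each reachable terminal node, fix one point $\tilde p\in[0,1/2]^m$ that reaches it. Every $p$ reaching that node has the same levels, blocks and constants $a_i$ as $\tilde p$. Moreover,

$$w_{B,k}:=\sum_{i\in B}H_{ik}(p_i-\tilde p_i)=v_{B,k}(p)-v_{B,k}(\tilde p)\in[-\tau,\tau]. \tag{9}$$

We use three kinds of sets, adding the weights if a set occurs more than once.

(a) Let $B_1,\ldots,B_b$ form a batch of level $\ell<L$, and again write $s=s_\ell$ and $\tau=\tau_\ell$. For each $k\le s$ and each $\sigma\in\{-1,1\}^b$, take the set

$$\bigcup_{j=1}^b\{i\in B_j:H_{ik}=\sigma_j\}\qquad\text{with weight}\qquad\frac{2\tau}{s}\prod_{j=1}^b\frac{1+\sigma_jw_{B_j,k}/\tau}{2}.$$

These weights are nonnegative by (9), and they sum to $2\tau$. By orthogonality, the sets containing a given $i\in B_j$ have total weight

$$\frac1s\sum_{k=1}^s\big(\tau+H_{ik}w_{B_j,k}\big)=\tau+p_i-\tilde p_i. \tag{10}$$

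(b) A batch of level $L$ is a set $G$ of at most $r$ coordinates, each with $p_i\le u:=16\tau_L$. Give each $I\subseteq G$ the weight
$$u\prod_{i\in I}\frac{p_i}{u}\prod_{i\in G\setminus I}\Big(1-\frac{p_i}{u}\Big).$$
These weights sum to $u$, and the sets containing $i\in G$ have total weight $p_i$.

(c) By (10), a coordinate of level $\ell<L$ still lacks the amount $c_i=\tilde p_i-\tau_\ell\in[0,1/2]$. Put $c_i=0$ at level $L$. The vector $c$ depends only on the terminal node, so its entries can be ordered without any test on $p$. Let $\gamma_1<\gamma_2<\cdots$ be its distinct positive values, and let $\gamma_0=0$. Give the set $\{i:c_i\ge\gamma_j\}$ the weight $\gamma_j-\gamma_{j-1}$.

The last condition in (7) now holds. The total weight used is at most

$$\sum_{\ell<L}4^\ell\cdot2\tau_\ell+4^L\cdot16\tau_L+\frac12\ \le\ \frac1{12}+\frac18+\frac12\ <\ 1,$$

and we give the remaining weight to the empty set.

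A batch of level $\ell$ contributes at most $2^rs_\ell$ sets. By (8), the number of sets is therefore at most

$$2^r\sum_\ell\Big(\frac{m_\ell}{r}+s_\ell\Big)+m+1\le\frac{19}3\,2^rm+2m\le2^{r+3}m.\qquad∎$$

We now combine the two lemmas, beginning with $\alpha=1$. Property 1 gives the pieces and the value $z$ with $O(d)$ linear tests. If $z=0$, we stop. Otherwise we apply Lemma 3 to every row, with $\theta=z/n$.

In a given slot, row $i$ uses a shape row $U_i$ for time $\theta p_i$ and a shape row $V_i$ for time $\theta(1-p_i)$. After one more test we may assume that $p_i\le1/2$. Apply Lemma 4 to $p$. Since $\theta$ and all $\theta p_i$ are linear forms in $M$, and $\theta>0$, every affine test on $p$ is a linear test on $M$.

To each set $I$, associate the shape matrix whose $i$th row is $U_i$ if $i\in I$ and $V_i$ otherwise, and give it the coefficient $\theta y_I(p)$. By (7), the $n$ slots together deliver $M$ in time exactly $z$. We have used at most $2^{r+3}d$ shape matrices and $\frac d2\log^+(m/r)+O(d)$ tests.

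Now let $K\ge16d$ and $1\le\alpha\le m$. Choose $r=\lfloor t-4\rfloor\ge1$, so that $2^{r+3}d\le K$ and $t\le6r$. Apply the construction separately to the $\lfloor\alpha\rfloor$ groups of rows from Section 2. The result is an $\alpha$-decomposition with at most $K$ shape matrices, and the number of tests is at most

$$\frac d2\log^+\frac{3m}{\alpha r}+O(d)\ \le\ \frac d2\log^+\frac m{\alpha t}+O(d).$$

On $X_h$ there is a second option. We can determine $M$ completely with $d\lceil\log(h+1)\rceil$ tests and return an optimal basic solution of (1), which has at most $d$ shape matrices. Taking the better of the two options, and using Theorem 1, we obtain the following result. Here $X_\infty$ denotes the set of all nonnegative real matrices; its lower bound follows from any finite $h\ge\sqrt m$.

**Theorem 3.** *Let $1\le\alpha\le m$, $K\ge16mn$ and $h\in\{1,2,\ldots,\infty\}$. The least depth of a decision tree that is correct on all of $X_h$, with libraries of size at most $K$, is*

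$$mn\,\log^+\min\Big\{h,\ \sqrt{\frac{m}{\alpha\log(2K/mn)}}\Big\}\ \pm\ O(mn),$$

*with an absolute implied constant. The lower bound allows arbitrary tests. The upper bound uses only linear tests, and gives the coefficients at each terminal node as rational functions of $M$.*

For instance, a tree that finds optimal decompositions of all matrices with $O(mn)$ tests must sometimes use $2^{\Omega(m)}$ shape matrices.

## 4. A LINEAR-TIME ALGORITHM WITH INTEGER DIVISION

Let $M$ be an integer matrix, and suppose that quotients and remainders can be computed in one step. A linear-time implementation of the construction in [1] would have to sort arbitrary integers in linear time, already for $n=1$. We avoid sorting by rearranging the row schedules. Every leaf move will occur either at a point of a short grid or during a period reserved for its own row.

The algorithm is given in Figure 1. It starts from the $n+1$ pieces of each row, as in Section 3. Their durations are integers by Property 1.

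```
algorithm assemble;
begin
    compute z and the n + 1 pieces of every row;
    δ := z div d;   β := z mod d;
    divide [0, β) into unit periods;
    if δ > 0 then divide [β, z) into slots 1, ..., d of length δ;
    for i := 1 to m do
    begin
        take integer amounts of total duration β from the pieces of row i
            and place them consecutively in [0, β);
        if δ > 0 then
        begin
            split each remaining duration y into
                a bulk δ(y div δ) and a residue y mod δ;
            c(i) := (sum of the residues) div δ;
            place the residues consecutively in
                slots (i-1)n + 1, ..., (i-1)n + c(i);
            place the bulks consecutively in the other slots;
        end;
    end;
    scan the unit periods and slots, and output the moves and exposures;
end;
```

FIG. 1. Assembling the row schedules without sorting.

Suppose that $\delta>0$. After the first $\beta$ time units, the remaining durations in each row sum to $d\delta$. The sum of the $n+1$ residues is therefore a multiple of $\delta$, and it is less than $(n+1)\delta$. Hence $c(i)\le n$, the residues fill their slots exactly, and the slots reserved for different rows are disjoint.

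The bulks fill the other $d-c(i)$ slots, and at most one bulk is interrupted by the reserved slots. Thus every piece receives its full duration, and each row makes $O(n)$ moves. If $\delta=0$, the whole schedule lies in $[0,\beta)$, and the same conclusions hold.

There are fewer than $2d$ unit periods and slots. Every move occurs either at the start of one of them or in the interior of a slot reserved for its own row. For each period or slot, we keep one list of the moves at its start and another of the moves in its interior. A move is appended to the correct list in constant time, using integer division to find its slot.

The moves in the first list are simultaneous, so their order is irrelevant. The moves in the second list all belong to one row and are generated in chronological order. A single scan therefore gives all moves in order of time. The gaps between successive moves, and the final gap up to $z$, are the exposures. This proves the following theorem.

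**Theorem 4.** *On a random access machine with unit-cost integer arithmetic, including division with remainder, a minimum beam-on time decomposition of a nonnegative integer matrix can be computed deterministically, in incremental form, in $O(mn)$ time. Its coefficients are integers, and all numbers used have magnitude $O(z(M)+mn)$.*

## 5. CONCLUSIONS

The $O(mn)$ bound of Ahuja and Hamacher holds for the optimal value and for the separate row schedules. Whether it extends to a decomposition into shape matrices depends on the machine. It does when integer division is available. On an arithmetic RAM, a factor of $\log m$ is unavoidable, and for every fixed $\varepsilon>0$ it remains so even if the beam-on time may exceed the optimum by a factor of $m^{1-\varepsilon}$.

The lower bounds also apply to constrained collimators. Their proofs use the objective only through the inequality $\sum_kx_k\le\alpha nh$. Any matrix in $X_h$ can be delivered in time at most $nh$ by treating one column at a time. While column $j$ is treated, all left leaves stand at position $j$, and every right leaf stands at position $j$ or $j+1$. Theorem 1 and Lemma 2 therefore hold under any constraints that permit these schedules. This includes the interleaf motion constraint, when opposing leaves may meet but not overlap.

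Our bounds are asymptotic, and their constants are too large to matter for collimators of clinical size. Several questions remain. We have not determined the number of linear tests needed when $mn\le K<16mn$. Theorem 2 needs some assumption on the size of the entries, since for entries of size $O(m)$ the switching times can be bucketed directly, but we do not know how many bits are needed. Finally, the algorithm of Section 4 moves leaves in both directions, and it would be interesting to know whether linear time can be achieved with a one-way sweep.
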